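# Equivariant adaptive source separation from any starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the separation of $d$ independent sources from a stream of linear mixtures. The EASI algorithm of Cardoso and Laheld (1996) does this without ever whitening the data exactly. Its local stability condition is classical, but that condition says nothing about a distant starting point. For the cubic nonlinearity and bounded, nondegenerate sources, we prove that the same condition is sufficient globally. From every invertible initial matrix, the unmodified stochastic algorithm separates the sources after polynomially many samples. The conditioning of the mixture enters only through its logarithm, and one source may have a kurtosis of the wrong sign. We then ask how few samples a streaming method needs. We give a second equivariant algorithm, valid for arbitrary kurtosis signs, that uses one pass, $\tilde O(d^2)$ memory and $\tilde O(d^2)$ samples. This matches the known threshold for efficient batch methods.

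## 1 Introduction

We observe independent copies of a vector

$$x=As\in\mathbb R^d, \tag{1}$$

where $A$ is an unknown invertible matrix and the *sources* $s_1,\dots,s_d$ are independent. We want a matrix $B$ such that $BA$ is close to a signed permutation. This is independent component analysis (ICA) [6], a basic model in signal processing and representation learning.

An *adaptive* method sees each sample once. It is *equivariant* if the behavior of $BA$ does not depend on $A$, except through the initial value. The prototype is EASI [4], whose update adds a skew-symmetric term that rotates the outputs to a symmetric term that gradually whitens them. Cardoso and Laheld determined when separating matrices are locally stable. Whether the algorithm finds one from an arbitrary start has, to our knowledge, remained open in general dimension. The recent account of equivariant ICA in [10] is also local.

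Global guarantees are available for other adaptive methods, applied to whitened data. They include deflation [8] and noisy gradient descent on a different objective [11]. Li and Jordan [14] estimate one source with error $\tilde O(\sqrt{d/T})$ from $T=\tilde\Omega(d^4)$ samples. With a single non-Gaussian source, online gradient descent uses about $d^3$ samples, and about $d^2$ after smoothing [16].

In the batch setting, Auddy and Yuan [3] recover all sources from about $d^2$ samples, using a $d^2\times d^2$ cumulant matrix. They show that this sample size is optimal for low-degree polynomial algorithms. A nearly linear bound is stated in [18] when every source is non-Gaussian. It does not cover models with many Gaussian sources, where statistical query algorithms need $d^{2-o(1)}$ samples [9].

In this work, we establish two results.

- **Local stability of cubic EASI implies global convergence** (Proposition 5). The number of samples is polynomial, and the condition on the kurtoses is sharp up to its boundary case.
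- **One pass and $\tilde O(d^2)$ memory suffice at the sample size $\tilde O(d^2)$** (Proposition 7). This algorithm is different from EASI. It recovers every source whose kurtosis is bounded away from zero, whatever the kurtoses of the others.

Section 2 describes EASI and its mean field. Section 3 proves global convergence, and Section 4 presents the second algorithm. The main text gives the idea of each argument, and Appendix A gives the full proofs.

**Notation.** We assume $d\ge2$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_{\rm op}$. The orthogonal group is $\mathcal O_d$, and $\mathcal P$ is the set of signed permutation matrices. Expectation given the past at time $t$ is $\mathbb E_t$.

Sections 3 and 4 each specify a parameter $\theta\ge2$. We write $x\lesssim y$ when $x\le\theta^cy$ for an absolute constant $c$, and $O(\cdot)$ hides the same factors. A step size is *small* if it is at most $\theta^{-c}$ for a sufficiently large absolute $c$.

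## 2 Preliminaries

### 2.1 The algorithm

Fix a sign $\sigma$ and let $g(y)=-\sigma y^3$, entrywise. With $y_t=B_tx_t$, EASI iterates

$$B_{t+1}=B_t-\eta H(y_t)B_t,\qquad H(y)=yy^\top-I+g(y)y^\top-yg(y)^\top. \tag{2}$$

The product $C_t=B_tA$ follows a recursion in which $A$ does not appear:

$$C_{t+1}=(I-\eta H(C_ts_t))C_t. \tag{3}$$

Let $\kappa_j=\mathbb Es_j^4-3$ and $\alpha_j=\sigma\kappa_j$. We use three assumptions, with $\nu,\gamma\in(0,1]$.

- **(A1)** The sources are independent and centered, have unit variance, and satisfy $|s_j|\le b$.
- **(A2)** $\mathbb E\,q(s_j)^2\ge\nu$ for every $j$ and every monic polynomial $q$ of degree at most four.
- **(A3)** $\alpha_j+\alpha_l\ge\gamma$ for all $j\ne l$.

Assumption (A1) is in force throughout. Assumption (A2) holds for some $\nu$ whenever each source takes at least five values. Assumption (A3) is the local stability condition of [4]. It allows one $\alpha_j$ to be zero or negative.

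### 2.2 The mean field

Let $\Delta(C)=CC^\top-I$, $\Gamma(C)=\mathbb E[g(Cs)(Cs)^\top]$ and $\psi=\Gamma-\Gamma^\top$. The mean of $H(Cs)$ is

$$h(C)=\Delta(C)+\psi(C). \tag{4}$$

The first term is symmetric and the second is skew-symmetric, so they are orthogonal.

We write $f'(C;E)$ for the derivative of $f((I+tE)C)$ at $t=0$. The contrast $F(C)=-\frac\sigma4\mathbb E\sum_i(Cs)_i^4$ satisfies $F'(C;E)=\langle\Gamma,E\rangle$. For $W\in\mathcal O_d$ and $i\neq k$,

$$F(W)=\text{const}-\varphi(W),\qquad \varphi(W)=\frac14\sum_{i,j}\alpha_jW_{ij}^4,\qquad \Gamma_{ik}=-\sum_j\alpha_jW_{ij}^3W_{kj}. \tag{5}$$

Let $J_C(E)=h'(C;E)$. For $W\in\mathcal O_d$, skew-symmetric $K$ and symmetric $S$, we have $\Delta'(W;K+S)=2S$. Hence

$$J_W(K+S)=J_W(K)+\mathcal L_W(S)+2S, \tag{6}$$

where $J_W(K)$ and $\mathcal L_W(S)=\psi'(W;S)$ are skew-symmetric. Setting $\varphi_K(t)=\varphi(e^{tK}W)$, we also have

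$$\langle K,h(W)\rangle=-2\varphi_K'(0),\qquad \langle K,J_W(K)\rangle=-2\varphi_K''(0). \tag{7}$$

Ablin and Peyré [1] use the orthogonal splitting (4) and the triangular form (6) to analyze optimization on $\mathcal O_d$ without retractions. We use both in Propositions 1, 2 and 4.

## 3 Convergence of EASI

In this section $C_0$ is invertible, and $\theta$ is the maximum of $d$, $b$, $\|C_0\|$ and those of $1/\gamma,1/\nu,1/\varepsilon,1/\mu$ that occur in the statement. We set

$$\ell_0=\max(0,-\log|\det C_0|),\qquad a_0=\max(2d,\|C_0\|^2),\qquad \mathcal D=\{C:\|C\|^2\le3a_0\}.$$

For example, $B_0=I/\|A\|_{\rm op}$ gives $\|C_0\|\le\sqrt d$ and $\ell_0\le d\log\operatorname{cond}(A)$.

### 3.1 Whitening property

The contrast need not decrease along the mean field, because whitening can increase it. We cancel this effect with a Fletcher-type correction, as in [2], and add a logarithmic penalty:

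$$V(C)=F(C)-\tfrac12\langle\Gamma,\Delta\rangle+\lambda\big(\|C\|^2-\log\det(CC^\top)-d\big).$$

**Proposition 1 (Descent and confinement).** *There are $1\le\lambda,M_1\lesssim1$ such that, for small $\eta$ and invertible $C_t\in\mathcal D$, the matrix $C_{t+1}$ is invertible and*

$$\mathbb E_tV(C_{t+1})\le V(C_t)-\tfrac\eta4\|h(C_t)\|^2+M_1\eta^2. \tag{8}$$

*The probability of leaving $\mathcal D$ within $T$ steps is at most $(T+1)e^{-\theta^{-c}/\eta}$.*

The constants do not deteriorate near singular matrices, because the update (3) is multiplicative.

### 3.2 Local convergence

Let $\Pi\in\mathcal P$ have its nonzero entries at $(i,\pi(i))$. Differentiating (5) recovers the formula behind (A3):

$$J_\Pi(K)_{ik}=(\alpha_{\pi(i)}+\alpha_{\pi(k)})K_{ik}. \tag{9}$$

**Proposition 2 (Trapping).** *Assume (A3) and let $\varepsilon\in(0,1)$. There is $\varepsilon'\in[\theta^{-c},\varepsilon]$ with the following property for small $\eta$. Once an iterate is within $\varepsilon'$ of $\Pi\in\mathcal P$, the next $T$ iterates are within $\varepsilon$ of $\Pi$, except with probability at most $(T+1)e^{-\theta^{-c}/\eta}$.*

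### 3.3 Instability of the other equilibria

**Proposition 3 (No spurious maximum).** *Assume (A3). Let $\bar\alpha=\max_j|\alpha_j|$ and $0<\rho\le\gamma/(16d\bar\alpha)$. If $W\in\mathcal O_d$ and $\operatorname{dist}(W,\mathcal P)^2\ge4d\rho$, there is a skew-symmetric $K$ with $\|K\|^2\le2$ and*

$$\varphi_K''(0)+|\varphi_K'(0)|\ge\frac{\gamma\rho^2}{2d}.$$

*In particular, every local maximum of $\varphi$ on $\mathcal O_d$ is a signed permutation.*

We rotate a well-chosen column of $W$ towards its largest coordinate. When this coordinate is large, orthogonality prevents any other column from contributing more curvature than the chosen one. This comparison is an equality for $d=2$.

For equal weights, $\varphi$ is the $\ell^4$ objective of Zhai et al. [20]. We claim no priority for weights of a single sign. The point of Proposition 3 is that it holds under exactly (A3).

We next show that sampling noise exploits this curvature. Call a set $\mathcal S\subset\mathcal D$ *$\mu$-unstable*, for $\mu\in(0,1]$, if the following holds. Whenever $C\in\mathcal S$ is invertible and $\|h(C)\|\le\mu$, its orthogonal polar factor $W$ admits a unit skew-symmetric $K$ with $\langle K,J_W(K)\rangle\le-\mu$.

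**Proposition 4 (Escape).** *Assume (A2). For small $\eta$, the first time at which $C_t$ lies outside a given $\mu$-unstable set has expectation $\lesssim(1+\ell_0)/\eta^2$.*

Escape through noise is a classical idea [15, 11, 7]. Here the field is not a gradient, and the whitening noise also acts on the rotation. The two noises cannot cancel, since one is quadratic in the sources and the other is quartic.

### 3.4 Global convergence

**Proposition 5 (Global convergence).** *Assume (A2), and let $\varepsilon\in(0,1)$. There is an absolute constant $c$ such that the following statements hold for $\eta\le\theta^{-c}$.*

*(i) Under (A3), for every invertible $C_0$ and all $1\le T_0\le T$,*

$$\mathbb P\Big(\max_{T_0\le t\le T}\operatorname{dist}(B_tA,\mathcal P)>\varepsilon\Big)\le\frac{\theta^c(1+\ell_0)}{\eta^2T_0}+2(T+1)e^{-\theta^{-c}/\eta}.$$

*(ii) If instead $\alpha_j+\alpha_l\le-\gamma$ for some $j\ne l$, there is $\varepsilon_0\ge\theta^{-c}$ such that EASI leaves the $\varepsilon_0$-neighborhood of $\mathcal P$ in expected time at most $\theta^c/\eta^2$.*

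Take $1/\eta$ to be a large constant times $\theta^c\log(\theta(1+\ell_0)/\delta)$. By (i), EASI reaches accuracy $\varepsilon$ with probability $1-\delta$ after

$$\operatorname{poly}(\theta,1/\delta)\,(1+\ell_0)\log^2(2+\ell_0)$$

samples.

**Role of (A2).** Some such assumption is needed. Take two $\pm1$ sources and $C_0=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $y_1y_2=0$ at every step, so $H$ is diagonal and the rows never rotate. Assumption (A2) can be dropped if we add to $H$ an independent skew-symmetric matrix of random signs. This preserves the mean field and supplies the variance bound (11), which is the only use of (A2).

## 4 Separation with $\tilde O(d^2)$ samples

The exponent in Proposition 5 is large. We now give an algorithm with quadratic sample size, under (A1) alone. Its inputs are $b$, a kurtosis threshold $\kappa\in(0,1]$, a failure probability $\delta\in(0,1/2)$ and a horizon $T\ge d^2$. In this section $\theta=2b\log(2T/\delta)/\kappa$, so **$\lesssim$ hides no power of $d$**.

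With $c_0$ a large absolute constant, set

$$\bar\kappa=3b^2,\quad L=\Big\lceil c_0\log\frac{2bT}{\kappa\delta}\Big\rceil,\quad m=\Big\lceil\frac{L\bar\kappa^2}{\kappa^2}\Big\rceil,\quad \zeta=\frac1{100m},\quad p=\frac L{\zeta^2}.$$

We split the stream into $1+2mL+L$ batches of $n$ pairs of samples, with $n$ as large as possible.

### 4.1 The cumulant operator

In the basis of the sources, the fourth cumulant acts on symmetric matrices by $\mathcal K(M)=\operatorname{diag}(\kappa_jM_{jj})$ [5]. Given a batch of pairs $(y,y')$, let $\hat{\mathcal K}(M)$ be the average of

$$\tfrac12(y^\top My-y'^\top My')(yy^\top-y'y'^\top)-(y^\top My')(yy'^\top+y'y^\top).$$

**Proposition 6 (One batch).** *Let $d^2\le n\le T$ and $y=Rs$, where $R$ is fixed and symmetric with $\|R-I\|_{\rm op}\lesssim\sqrt{d/n}$. There is $\xi\lesssim\sqrt{d/n}$ such that, for each fixed symmetric $M$, with probability at least $1-e^{-L}$ the error $E=\hat{\mathcal K}(M)-\mathcal K(M)$ satisfies*

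$$\|E\|_{\rm op}\le\xi\|M\|,\qquad \max_j|E_{jj}|\le\xi\|M\|_{\rm op}.$$

For a Gaussian matrix $M$ and $n$ close to $d^2$, the error is much larger than the signal. However, it is almost entirely off-diagonal, so the next application of $\mathcal K$ removes it.

### 4.2 The algorithm

Repeated application of $\mathcal K$ would favor the largest kurtoses. To treat the sources evenly, we use the filter

$$\hat{\mathcal Q}(M)=M-(\mathrm{Id}-\hat{\mathcal K}^2/\bar\kappa^2)^m(M),$$

with a fresh batch for each application of $\hat{\mathcal K}$.

> **Algorithm 1: One-pass separation**
>
> 1. From the first batch, compute the empirical second moment $\hat\Sigma$ and a matrix $B_0$ with $B_0\hat\Sigma B_0^\top=I$. From now on, let $y=B_0x$.
> 2. Draw $p$ independent matrices $(G+G^\top)/2$, with $G$ standard Gaussian. Apply $\hat{\mathcal Q}$ to each of them $L$ times, in parallel. Call the results $M^1,\dots,M^p$.
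> 3. Repeat $Ld^2$ times. Draw $\omega\sim\mathcal N(0,I_p)$, and run $L$ power iterations on $\sum_a\omega_aM^a$ from a Gaussian vector to get a unit vector $w$. Keep $w$ if $\frac1p\sum_a(w^\top M^aw)^2\ge1-6\zeta$ and $|\langle w,w'\rangle|<1/2$ for every $w'$ already kept.
> 4. For all kept vectors in parallel, repeat $L$ times: replace $w$ by $\hat{\mathcal K}(ww^\top)w$ and normalize.
> 5. Return the rows $w^\top B_0$.

Step 2 replaces the explicit low-rank projection of the cumulant in [3]. Step 3 is a random contraction, as in [17]. Step 4 is the cubic fixed-point iteration of [13].

**Proposition 7 (Quadratic sample size in one pass).** *If $T\ge\theta^cd^2$, the following holds with probability at least $1-\delta$, for every invertible $A$. Each returned row $\beta$ has an index $j$ with*

$$\min_\pm\|\beta A\pm e_j^\top\|\lesssim\sqrt{d/T}.$$

*These indices are distinct and include every $j$ with $|\kappa_j|\ge\kappa$. The algorithm stores $\lesssim d^2$ numbers and performs $\lesssim d^2T$ arithmetic operations.*

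If all $|\kappa_j|\ge\kappa$, the rows form a complete separating matrix. Up to logarithms, the dependence $\sqrt{d/T}$ is the minimax rate of [3].

**Discussion.** For cubic EASI, the local stability condition also decides global convergence. Moreover, a single pass with $\tilde O(d^2)$ memory costs only logarithmic factors in sample size, compared with efficient batch ICA. The optimality of $d^2$ refers to the restricted models of [3, 9], and is not an unconditional lower bound. We have not determined the sharp sample complexity of EASI itself.

## A Proofs

In A.1–A.6, the maps $H(Cs)$, $h$, $\Gamma$ and $F$ are polynomials in $C$ of degree at most four. They and their derivatives have norm $\lesssim1$ on $2\mathcal D$.

### A.1 A barrier lemma

This is a standard drift argument [12].

**Lemma.** *Let $u_t$ be adapted with $u_0\le a$, and let $\tau$ be the first time that $u_t>3a$. Let $0<k\le M$. Suppose that, for $t<\tau$, we have $|u_{t+1}-u_t|\le M\eta\le a$, and $\mathbb E_tu_{t+1}\le u_t-k\eta$ whenever $u_t>a$. Then $\mathbb P(\tau\le T)\le(T+1)e^{-ka/(M^2\eta)}$.*

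*Proof.* Let $\beta=k/(M^2\eta)$ and $t<\tau$. If $u_t>a$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{\beta u_{t+1}}\le e^{\beta u_t}$. If $u_t\le a$, then $e^{\beta u_{t+1}}\le e^{2\beta a}$. Therefore $\mathbb Ee^{\beta u_{T\wedge\tau}}\le(T+1)e^{2\beta a}$, and Markov's inequality concludes. ∎

### A.2 Proof of Proposition 1

The penalty $U=\|C\|^2-\log\det(CC^\top)-d$ is nonnegative and satisfies $U'(C;E)=2\langle\Delta,E\rangle$. In the direction $h=\Delta+\psi$,

$$F'=\langle\Gamma,\Delta\rangle+\tfrac12\|\psi\|^2,\qquad \Delta'=2\Delta+h\Delta+\Delta h^\top,\qquad U'=2\|\Delta\|^2,\qquad \|\Gamma'\|\lesssim\|h\|.$$

The terms $\langle\Gamma,\Delta\rangle$ cancel in $V'$. So for some $1\le M\lesssim1$,

$$V'(C;h)\ge\tfrac12\|\psi\|^2+2\lambda\|\Delta\|^2-M\|h\|\|\Delta\|.$$

The last product is at most $\|h\|^2/4+M^2\|\Delta\|^2$. Taking $\lambda=M^2$ gives $V'(C;h)\ge\|h\|^2/4$.

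For small $\eta$ we have $\eta\|H\|\le1/2$, so invertibility is preserved. The change in $\log\det(CC^\top)$ is $2\log\det(I-\eta H)=-2\eta\operatorname{tr}H+O(\eta^2)$. All other terms of $V$ are polynomials. Hence $V(C_{t+1})=V(C_t)-\eta V'(C_t;H)+O(\eta^2)$, which gives (8).

For confinement, let $u_t=\|C_t\|^2\in(a_0,3a_0]$. The skew-symmetric term does not contribute at first order, so

$$\mathbb E_tu_{t+1}-u_t=-2\eta(\|C_tC_t^\top\|^2-u_t)+O(\eta^2)\le-2\eta(u_t^2/d-u_t)+O(\eta^2)\le-\eta.$$

The lemma applies with $a=a_0$. ∎

### A.3 Proof of Proposition 2

Write $C=(I+K+S)\Pi$, with $K$ skew-symmetric and $S$ symmetric. Let $u=\|K\|^2+\lambda'\|S\|^2$, where $\lambda'=1+\max_\Pi\|\mathcal L_\Pi\|_{\rm op}^2/(2\gamma)$. By (6) and (9), for $u\le1$ the mean increment of $u$ is at most

$$-2\eta\big(\gamma\|K\|^2+\langle K,\mathcal L_\Pi(S)\rangle+2\lambda'\|S\|^2\big)+O(\eta u^{3/2}+\eta^2)\le-\gamma\eta u+O(\eta u^{3/2}+\eta^2).$$

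Choose $a\le\varepsilon^2/3$, with $1/a\lesssim1$, so that this is at most $-\gamma\eta a/2$ for $u\in(a,3a]$ and small $\eta$. Apply the lemma and set $\varepsilon'=\sqrt{a/\lambda'}$. ∎

### A.4 Proof of Proposition 3

Order the sources so that $\alpha_1$ is smallest, and let $\beta=\max(-\alpha_1,0)$. Then $\alpha_l\ge\gamma/2$ for $l\ge2$, and $\rho\le1/(8d)$. The matrix $P_{kl}=W_{kl}^2$ is doubly stochastic. Call a column of $P$ *solved* if it has an entry larger than $1-\rho$.

**Choice of an entry.** Suppose that all columns $l\ge2$ are solved. Their large entries lie in distinct rows, and the remaining row has an entry larger than $1-d\rho$ in column 1. This gives $\operatorname{dist}(W,\mathcal P)^2<4d\rho$. So some column $l\ge2$ is unsolved.

Choose $(i,j)$ maximizing $\alpha_jP_{ij}$ over all rows and all unsolved columns. Put $m=P_{ij}$, $u=1-m\ge\rho$ and $\lambda=\alpha_jm$. Then $m\ge1/d$ is the largest entry of its column, and $\lambda\ge\gamma/(2d)$. Moreover $\alpha_j-\beta\ge\gamma/(2d)$. This follows from (A3) if $\beta>0$, and from $\alpha_j\ge\lambda$ otherwise.

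**The second derivative.** Let $c=We_j$, $r=W^\top e_i$ and $K=e_ic^\top-ce_i^\top$. Then $\|K\|^2=2u$ and

$$KW=e_ie_j^\top-cr^\top,\qquad K^2W=2W_{ij}e_ie_j^\top-e_ir^\top-ce_j^\top-W_{ij}KW.$$

Substitute these in $\varphi_K''(0)=\sum_{k,l}\alpha_l[3W_{kl}^2(KW)_{kl}^2+W_{kl}^3(K^2W)_{kl}]$. We obtain

$$\varphi_K''(0)+W_{ij}\varphi_K'(0)=\alpha_jX+\sum_{l\ne j}\alpha_lY_l, \tag{10}$$

where

$$X=3mu^2+(3m-1)\sum_{k\ne i}P_{kj}^2,\qquad Y_l=(3m-1)P_{il}^2+3P_{il}\sum_{k\ne i}P_{kj}P_{kl}.$$

**First case: $m<1/3$.** We bound four contributions to (10).

- Since $\sum_{k\ne i}P_{kj}^2\le mu$, we have $\alpha_jX\ge2\lambda u$.
- If $l\neq j$ is unsolved and $\alpha_l\ge0$, then $\alpha_lY_l\ge-(1-3m)\lambda P_{il}$. These terms sum to at least $-(1-3m)\lambda u$.
- If $l$ is solved, its large entry is not in row $i$, because $m\ge\rho$. So $P_{il}<\rho$, and the solved columns with $\alpha_l\ge0$ contribute at least $-\bar\alpha\rho$ in total.
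- If $\alpha_1<0$, use $\sum_{k\ne i}P_{kj}P_{k1}\le m(1-P_{i1})$. This gives $Y_1\le3mP_{i1}-P_{i1}^2\le9m^2/4$. Since $\beta\le\alpha_j$, we get $\alpha_1Y_1\ge-3\lambda/4$.

The first two contributions sum to at least $\lambda u(1+3m)\ge\lambda$. Thus (10) is at least $\lambda/4-\bar\alpha\rho\ge\gamma/(16d)$, which suffices.

**Second case: $m\ge1/3$.** Now $X\ge u^2$ and $Y_l\ge0$. We claim that $Y_l\le X$ for all $l\ne j$. Given the claim, (10) is at least $(\alpha_j-\beta)X\ge\gamma\rho^2/(2d)$.

Delete row $i$ from columns $j$ and $l$ of $W$, and call the resulting vectors $\sqrt u\,v$ and $v'$. Thus $\|v\|=1$. Let $t=P_{il}/u\in[0,1]$. Orthonormality of the two columns gives

$$v'=\pm\sqrt{mt}\,v+v_\perp,\qquad v_\perp\perp v,\qquad\|v_\perp\|^2=1-t.$$

Let $D=\operatorname{diag}(v_k^2)$ and $x=v^\top Dv=\sum_kv_k^4$. Then

$$(X-Y_l)/u^2=3m+(3m-1)(x-t^2)-3t\,v'^\top Dv'.$$

Since $\operatorname{tr}D=1$, we have $v_\perp^\top Dv_\perp\le(1-t)(1-x)$. Also $v^\top Dv_\perp=\langle Dv-xv,v_\perp\rangle$, and

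$$\|Dv-xv\|^2=\sum_kv_k^6-x^2\le x^{3/2}-x^2\le\tfrac12x(1-x).$$

Expanding $v'^\top Dv'$ therefore gives $(X-Y_l)/u^2\ge a_1x+a_2(1-x)-2a_3\sqrt{x(1-x)}$, with

$$\begin{aligned}
a_1&=(6m-1)(1-t^2)\ge3m(1-t)(1+t),\\
a_2&=3m(1-t^2)+4t^2-3t\ge t^3+(1-t)^3,\\
a_3^2&=\tfrac92mt^3(1-t).
\end{aligned}$$

Finally, $(1+t)(t^3+(1-t)^3)\ge\frac32t^3$. For $t\ge1/2$ this follows from $1+t\ge3/2$, and for $t\le1/2$ from $(1-t)^3\ge t^3$. Hence $a_1a_2\ge a_3^2$, which proves the claim. ∎

### A.5 Proof of Proposition 4

**Noise.** Let $W\in\mathcal O_d$, let $K$ be skew-symmetric with $\|K\|=1$, and let $S$ be symmetric. We first show that

$$\mathbb E\langle K+S,H(Ws)\rangle^2\ge\nu^4. \tag{11}$$

The quartic part of $\langle K+S,H(y)\rangle$ is $-2\sigma\sum_{i\ne k}K_{ik}y_i^3y_k$. Its symmetric coefficient tensor has norm 1, and the substitution $y=Ws$ preserves this norm. Hence the coefficients of the quartic monomials in $s$ have squares summing to at least 1.

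Expand the polynomial in products of the monic orthogonal polynomials of the sources. The products of total degree four have these same coefficients. The products are mutually orthogonal, and by (A2) their squared norms are at least $\nu^4$. This proves (11).

**A test function.** Let $\eta\le r\le1$. Suppose that $\|h(W)\|\le r$ and that $\langle K,J_W(K)\rangle\le-\mu$ for some unit skew-symmetric $K$. Differentiating $\Gamma=\nabla F(C)C^\top$ gives, for skew-symmetric $K_1,K_2$,

$$\langle K_2,J_W(K_1)\rangle-\langle K_1,J_W(K_2)\rangle=\langle\psi(W),K_2K_1-K_1K_2\rangle.$$

So the restriction of $J_W$ to skew-symmetric matrices is within $r$ of its self-adjoint part. Take $K$ to be a unit eigenvector of that part, with eigenvalue $-\mu'\le-\mu$. Set $\Xi=K-\mathcal L_W^*(K)/(2+\mu')$. By (6), whenever $\|C-W\|\le r$,

$$\langle\Xi,J_C(E)\rangle=-\mu'\langle\Xi,E\rangle+O(r\|E\|)\quad\text{for all }E.$$

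Let $h_t=h(C_t)$, $z_t=\langle\Xi,h_t\rangle$ and $v=\mu^2\nu^4$. Suppose that $\|C_t-W\|\le r$. Then $|z_t|\lesssim\|h_t\|\lesssim r$, and

$$z_{t+1}-z_t=-\eta\langle\Xi,J_{C_t}(H(C_ts_t))\rangle+O(\eta^2).$$

This increment is $O(\eta)$. Its conditional mean is $\eta\mu'z_t+O(\eta r\|h_t\|+\eta^2)$. By (11), its conditional second moment is at least $\eta^2(v-O(r))$.

Define $\chi(z)=\frac\eta r(1-e^{-rz^2/\eta})$. It satisfies

$$0\le\chi\le\eta/r,\quad z\chi'(z)\ge0,\quad|\chi'(z)|\le2|z|,\quad\chi''(z)\ge2-6rz^2/\eta,\quad|\chi'''|\lesssim\sqrt{r/\eta}.$$

Taylor's formula gives a constant $1\le M_2\lesssim1$, independent of $r$, such that

$$\mathbb E_t\chi(z_{t+1})-\chi(z_t)\ge\eta^2(v-M_2r)-M_2\eta r\|h_t\|^2. \tag{12}$$

**One episode.** Fix $M=8M_1$, $r=v/(8M_2M)$ and $n=\lceil9/(rv\eta)\rceil$. Then $M$, $1/r$ and $\eta n$ are all $\lesssim1$.

Start the algorithm at an invertible $C\in\mathcal S$ with $\|h(C)\|^2\le M\eta$, and count time from there. The polar factor $W$ satisfies $\|C-W\|\le\|\Delta(C)\|\le\sqrt{M\eta}$. For small $\eta$, we thus have $\|h(C)\|\le\mu$, $\|C-W\|\le r/2$ and $\|h(W)\|\le r$. So (12) applies.

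Let $\tau$ be the minimum of $n$ and the first time that $\|C_t-W\|>r$. We claim that

$$\Sigma:=\mathbb E\sum_{t<\tau}\|h_t\|^2\ge M\eta n. \tag{13}$$

Suppose not. Splitting $C_\tau-C$ into its drift and a martingale gives

$$\mathbb E\|C_\tau-C\|^2\lesssim\eta^2n\Sigma+\eta^2n\lesssim\eta.$$

For small $\eta$, Markov's inequality gives $\mathbb P(\tau<n)\le1/2$, so $\mathbb E\tau\ge n/2$. Summing (12) up to $\tau$ yields

$$\frac\eta r\ge\frac{\eta^2vn}4-M_2Mr\eta^2n=\frac{\eta^2vn}8\ge\frac{9\eta}{8r},$$

a contradiction. By (8) and (13), the expected decrease of $V$ during this episode is at least $M_1\eta^2n\ge M_1\eta^2\mathbb E\tau$.

**Concatenation.** If instead $C\in\mathcal S$ and $\|h(C)\|^2>M\eta$, let the episode consist of one step. By (8), the expected decrease is again at least $M_1\eta^2$ times its length.

Run episodes until one ends outside $\mathcal S$. All these iterates lie in $2\mathcal D$, where $-V\lesssim1$, and $V(C_0)\lesssim1+\ell_0$. By the strong Markov property, the expected total length of the first $k$ episodes is $\lesssim(1+\ell_0)/\eta^2$, uniformly in $k$. Let $k\to\infty$. ∎

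### A.6 Proof of Proposition 5

(i) Take $\varepsilon'$ from Proposition 2, and set

$$\mathcal S=\{C\in\mathcal D:\operatorname{dist}(C,\mathcal P)>\varepsilon'\},\qquad\rho=\frac{\min(\varepsilon'^2,\gamma/\bar\alpha)}{16d}.$$

Suppose that $C\in\mathcal S$ and $\|h(C)\|\le\mu\le\varepsilon'/2$. Its polar factor satisfies $\operatorname{dist}(W,\mathcal P)\ge\varepsilon'/2$ and $\|h(W)\|\lesssim\mu$. Proposition 3 and (7) give $K$ with $\|K\|^2\le2$ and

$$\langle K,J_W(K)\rangle\le-\gamma\rho^2/d+O(\mu).$$

Therefore $\mathcal S$ is $\mu$-unstable for some $\mu$ with $1/\mu\lesssim1$.

Proposition 4 and Markov's inequality bound the probability of remaining in $\mathcal S$ until $T_0$. Proposition 1 bounds the probability of leaving $\mathcal D$ by time $T$. Outside these two events, an iterate comes within $\varepsilon'$ of $\mathcal P$ by time $T_0$, and Proposition 2 applies from then on.

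(ii) By (9), every $J_\Pi$ has a skew-symmetric eigenvector with eigenvalue at most $-\gamma$. If $\|C-\Pi\|\le\varepsilon_0$, the polar factor of $C$ is within $2\varepsilon_0$ of $\Pi$. So the $\varepsilon_0$-neighborhood of $\mathcal P$ is $(\gamma/2)$-unstable for some $\varepsilon_0\le1/2$ with $1/\varepsilon_0\lesssim1$. For a start in this neighborhood we have $\ell_0\le d$, and Proposition 4 concludes. ∎

### A.7 Proof of Proposition 6

We use two standard inequalities [19], with absolute constants $c',c''>0$.

- *Hanson–Wright.* A quadratic form with matrix $M$, in independent centered variables bounded by $b$, deviates from its mean by more than $tb^2\|M\|$ with probability at most $2e^{-c't}$, for $t\ge1$.
- *Matrix Bernstein.* Consider $n$ independent centered symmetric $d\times d$ matrices with $\|X\|_{\rm op}\le a$ and $\|\mathbb EX^2\|_{\rm op}\le v$. With probability at least $1-2de^{-t}$, their average has operator norm at most $c''(\sqrt{vt/n}+at/n)$.

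First let $R=I$. We have

$$\mathbb E[(s^\top Ms)ss^\top]=(\operatorname{tr}M)I+2M+\mathcal K(M),\qquad\mathbb E[(s^\top Ms')ss'^\top]=M,$$

so $\hat{\mathcal K}(M)$ is unbiased. The two scalar factors in each summand are centered quadratic forms in $(s,s')$. Except with probability $e^{-3L}$, both are below a threshold $\lesssim\|M\|$. Set the summand to zero otherwise. This affects the batch with probability at most $ne^{-3L}$. By Cauchy–Schwarz, it changes the mean by $O(de^{-3L/2}\|M\|)=O(\|M\|/\sqrt n)$.

The matrix factors have operator norm $\lesssim d$. Their second moments also have operator norm $\lesssim d$, since $\mathbb E[\|s\|^2ss^\top]\preceq db^2I$ and $\mathbb E[\|s'\|^2ss^\top]=dI$. Their diagonal entries are $O(1)$. Bernstein's inequality, applied to the matrix and to each diagonal entry, bounds the error $E_0(M)$ by

$$\|E_0(M)\|_{\rm op}\lesssim\sqrt{d/n}\,\|M\|,\qquad\max_j|E_0(M)_{jj}|\lesssim\|M\|/\sqrt n\le\sqrt{d/n}\,\|M\|_{\rm op}.$$

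For general $R$, the definition of the estimator gives

$$E=\big[R\,\mathcal K(RMR)R-\mathcal K(M)\big]+R\,E_0(RMR)\,R.$$

The bracket has operator norm $\lesssim\sqrt{d/n}\,\|M\|_{\rm op}$. Removing the outer factors $R$ from the last term changes it in operator norm by $O((d/n)\|M\|)$. Since $n\ge d^2$, this is also $\lesssim\sqrt{d/n}\,\|M\|_{\rm op}$. ∎

### A.8 Proof of Proposition 7

Each exceptional event below has probability at most $\operatorname{poly}(d)e^{-c'L}$ for an absolute $c'>0$, and there are $\operatorname{poly}(d,m)$ of them. For $c_0$ large, their probabilities sum to at most $\delta$. Each use of Proposition 6 is conditional on the past, which is legitimate because the batch is fresh.

**Whitening.** Let $\hat S$ be the empirical second moment of the sources in the first batch. Then $B_0A=WR$, with $W$ orthogonal and $R=\hat S^{-1/2}$. Bernstein's inequality gives $\|R-I\|_{\rm op}\lesssim\sqrt{d/n}$. Steps 2–4 commute in law with orthogonal changes of basis, so we may assume $W=I$.

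Set $\xi_1=6m\xi\sqrt d\lesssim d/\sqrt T$. Taking $c$ large ensures that

$$11L^2\xi_1\le\zeta/(100p). \tag{14}$$

**One filter.** Define $|E|_*=\max(\|E\|_{\rm op}/\sqrt d,\ \max_j|E_{jj}|)$. Proposition 6 gives $|\hat{\mathcal K}(M)-\mathcal K(M)|_*\le\xi\|M\|_{\rm op}$. The operator $\mathcal K$ has norm at most $\bar\kappa$ for both $|\cdot|_*$ and $\|\cdot\|_{\rm op}$. Hence one application of $\mathrm{Id}-\hat{\mathcal K}^2/\bar\kappa^2$ to $Z$ has error at most $3\xi\|Z\|_{\rm op}/\bar\kappa\le\xi\|Z\|_{\rm op}$ in $|\cdot|_*$.

Every power of $\mathrm{Id}-\mathcal K^2/\bar\kappa^2$ only multiplies diagonal entries by factors in $[0,1]$. It therefore has norm at most 2 for both norms. Since $\xi_1\le1$, induction shows that the $m$ intermediate matrices have operator norm at most $3\|M\|_{\rm op}$, and that

$$|\hat{\mathcal Q}(M)-\mathcal Q(M)|_*\le\frac{\xi_1}{\sqrt d}\|M\|_{\rm op},\qquad\mathcal Q(M)=\operatorname{diag}(q_jM_{jj}),\quad q_j=1-\Big(1-\frac{\kappa_j^2}{\bar\kappa^2}\Big)^m.$$

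**Repeated filtering.** Each initial matrix $M_0$ has independent standard Gaussian diagonal entries. Outside an exceptional event, they are bounded by $L$ and $\|M_0\|_{\rm op}\le L\sqrt d$.

Let $M_k$ be the result of $k\le L$ filters. The next filter adds at most $\xi_1\|M_k\|_{\rm op}/\sqrt d$ to the diagonal error, and

$$\|M_{k+1}\|_{\rm op}\le\max_j|(M_k)_{jj}|+\xi_1\|M_k\|_{\rm op}.$$

By induction,

$$\|M_k\|_{\rm op}\le4L+2^{-k}L\sqrt d,\qquad\max_j|(M_k-\mathcal Q^kM_0)_{jj}|\le\xi_1L(4k+2)\le L.$$

Since $2^{L-1}\ge\sqrt d$, the last filter gives $\|M_L-\mathcal Q^LM_0\|_{\rm op}\le11L^2\xi_1$. Let $\pi_j=q_j^L$, and let $g_j\in\mathbb R^p$ collect the $j$-th diagonal entries of the $p$ initial matrices. By (14),

$$\|M^a-\operatorname{diag}(\pi_jg_{j,a})\|_{\rm op}\le\zeta/(100p). \tag{15}$$

If $|\kappa_j|\ge\kappa$, then $\pi_j\ge1-Le^{-L}\ge1-\zeta$.

**The test.** Since $p\zeta^2=L$, outside an exceptional event the matrix $(\langle g_j,g_l\rangle/p)_{jl}$ is entrywise within $\zeta$ of $I$. Together with (15), this gives, for every unit $w$,

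$$\Big|\frac1p\sum_a(w^\top M^aw)^2-\sum_j\pi_j^2w_j^4\Big|\le2\zeta.$$

So $w$ passes the threshold in Step 3 if $w_j^2\ge1-\zeta$ and $|\kappa_j|\ge\kappa$ for some $j$. Conversely, every vector that passes has an index $j$ with $\pi_j^2w_j^2\ge1-8\zeta$. Two such vectors satisfy $|\langle w,w'\rangle|<1/2$ exactly when their indices differ. Thus at most one vector is kept for each index.

**Every required source is found.** Fix $j$ with $|\kappa_j|\ge\kappa$ and consider one trial. The Gaussian variables $z_l=\langle\omega,g_l\rangle/\sqrt p$ have covariance entrywise within $\zeta$ of $I$. For $l\ne j$, write $z_l=c_lz_j+z_l'$, where $|c_l|\le2\zeta$ and $z'$ is independent of $z_j$.

Let $x=\sqrt{\log(8d)}$. Gaussian tail bounds give, for an absolute $c'>0$,

$$\mathbb P\big(\max_{l\neq j}|z_l'|\le1.5x\big)\ge3/4,\qquad\mathbb P(z_j\ge1.9x)\ge c'd^{-2}.$$

On these two independent events, $\pi_jz_j\ge3$ and $|\pi_lz_l|\le0.8\,\pi_jz_j$ for $l\ne j$.

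Outside an exceptional event, $\|\omega\|\le2\sqrt p$ in every trial. By (15), $p^{-1/2}\sum_a\omega_aM^a$ is then within $\zeta/50$ of $\operatorname{diag}(\pi_lz_l)$ in operator norm. By the Weyl and Davis–Kahan inequalities [19], its dominant eigenvector makes an angle at most $\zeta$ with the line of $e_j$. Its other eigenvalues are at most $0.9$ times as large in modulus.

With probability at least $1/2$, the angle between the starting vector and this eigenvector has tangent at most $10\sqrt d$. After $L$ power iterations, the tangent is at most $10\sqrt d\,(0.9)^L\le\zeta$, so $w_j^2\ge1-\zeta$. Each trial therefore succeeds with probability at least $3c'/(8d^2)$. The failure of all $Ld^2$ trials is an exceptional event.

**Refinement.** Let $w$ be a kept vector with index $j$, and let $t=\sqrt{1-w_j^2}/|w_j|\le3\sqrt\zeta$. Since $1/2\le\pi_j\le q_j\le m\kappa_j^2/\bar\kappa^2$, we have $|\kappa_j|\ge\bar\kappa/\sqrt{2m}$.

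By Proposition 6, $\hat{\mathcal K}(ww^\top)w$ is within $\xi$ of the vector $(\kappa_lw_l^3)_l$. Using $|w_j|^3\ge1/2$ and $\xi\le|\kappa_j|/4$, the next value of $t$ is at most

$$\frac{\bar\kappa t^3+2\xi}{|\kappa_j|/2}\le\frac t2+2\xi\sqrt m.$$

By (14), this remains below $3\sqrt\zeta$. After $L$ steps, $t\le2^{-L}+4\xi\sqrt m\lesssim\sqrt{d/T}$. Since $\beta A=w^\top R$, the error bound follows.

**Cost.** Step 2 stores $O(p)$ matrices and uses $O(pd^2)$ operations per sample. Step 4 uses $O(d)$ operations per sample for each of at most $d$ vectors. Step 3 uses no samples and $O(d^4)$ operations, and a Cholesky factorization for Step 1 uses $O(d^3)$. Since $p\lesssim1$ and $T\ge d^2$, the stated bounds hold. ∎
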